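\documentclass[onecolumn,twoside,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\define}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
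\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Fourier Phase Retrieval with an Unknown Dictionary:\\
The Exact Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an image can be identified from the magnitudes of its
discrete Fourier transform by means of a sparse prior that is itself
unknown. No oversampling, masks, support information or training data
are used. Specifically, we consider one large real image whose
nonoverlapping patches of $s$ pixels are $k$-sparse in a generic
dictionary, with random supports and generic coefficients. If $k<s/2$,
then with high probability the magnitudes determine both the image and
the dictionary up to trivial ambiguities, and both are Lipschitz stable
under small noise. Nothing is assumed about the atoms or the supports of
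competing solutions. If $k\geq s/2$, there is a continuum of solutions.
This settles the identifiability part of the Fourier problem raised by
Tillmann, Eldar and Mairal for their DOLPHIn model.
\end{abstract}

\begin{IEEEkeywords}
Phase Retrieval, Dictionary Learning, Identifiability, Image Reconstruction
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{R}{ecovering} a signal from the magnitudes of its Fourier
transform is the original phase retrieval problem~\cite{SECCMS15}. In its
crystallographic form, the spectrum cannot be oversampled. A real image
with $N$ pixels then yields only about $N/2$ distinct measurements, and
they say nothing about the phases. The missing half of the information
has to come from a prior, which existing uniqueness results for this
setting take to be known.

Tillmann, Eldar and Mairal~\cite{TEM16} proposed to estimate the prior
along with the image. Their method, DOLPHIn, searches for an image that
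fits the measurements and whose patches are sparse in \emph{some}
dictionary. They proved convergence to stationary points and obtained
good reconstructions from Gaussian and coded diffraction measurements.
As the main direction for further work, they asked whether a learned
dictionary can also help with plain Fourier magnitudes.

It is not obvious that this is possible even in principle. A wrong choice
of phases produces a wrong image, but one is free to fit a new dictionary
to that image. Indeed, for a dictionary acting on the whole signal, the
approach fails completely, because every all-pass filter can be absorbed
into the atoms. Any positive answer must therefore rest on the fact that
one small dictionary is shared by all patches.

In this work, we show that this sharing suffices, and we determine exactly
when. For a large image with patches of $s$ pixels and $k$ atoms per
patch, the Fourier magnitudes generically determine the image and the
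dictionary if and only if $k<s/2$. For $8\times8$ patches, up to $31$
atoms per patch are thus admissible. A dimension count rules out $k>s/2$
even when the dictionary and all supports are given. Hence, apart from the
boundary case $k=s/2$, not knowing the prior costs nothing in admissible
sparsity. Our results concern uniqueness and stability; they do not
provide an efficient algorithm.

Section~\ref{sec:model} reviews earlier work, introduces the model and
states the results. Section~\ref{sec:framework} derives them from two
propositions, and Section~\ref{sec:conclusion} discusses what remains
open. The two propositions are proved in the appendices.

\section{Fourier Magnitudes Meet an Unknown Dictionary}\label{sec:model}
An image is a real function $x$ on the periodic grid
$G\define\Z_{N_1}\times\Z_{N_2}$, which has $N\define N_1N_2$ pixels.
With $\F$ the unitary discrete Fourier transform on $G$, the task is the
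following:
\begin{equation}\label{eq:PR}
 \text{Find }x'\in\cM\quad\text{s.t.}\quad\abs{\F x'}^2=\abs{\F x}^2,
\end{equation}
where moduli and squares are taken entrywise and $\cM\subseteq\R^G$
expresses the prior.

\subsection{Prior and Related Work}
With an \emph{oversampled} spectrum, almost every two-dimensional image is
determined up to trivial ambiguities~\cite{H82}, and so is almost every
one-dimensional signal with aperiodic support~\cite{JOH17}. These results
use the factorization of the aperiodic autocorrelation, which is not
available in~\eqref{eq:PR}.

For~\eqref{eq:PR} itself, Bendory and Edidin~\cite{BE20} conjectured
generic uniqueness for signals that are sparse in the standard basis, under
a condition on the support that allows up to about $N/2$ nonzeros. Zhang
and Zhang~\cite{ZZ26} recently proved generic local stability on a given
random support of size $N^{1-\eps}$. The results closest to ours are those
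of Edidin and Suresh~\cite{ES23} and of Bendory, Dym, Edidin and
Suresh~\cite{BDES23}. They establish generic uniqueness when $\cM$ consists
of the $N/2$-sparse vectors in a generic basis or, more generally, is the
image of a semialgebraic set of dimension at most $N/2$ under a generic
$N\times N$ matrix. There, the prior is known, and the proofs vary one row
of the generic matrix for each real Fourier coefficient. A patch dictionary
has a bounded number of parameters, however large the image is, so those
theorems do not cover it even when it is known. In addition, a competing
dictionary in our problem may be chosen after seeing the data and need not
be generic.

For \emph{linear} data, identifiability of dictionaries is well
understood~\cite{GTC05,AEB06,HS15}, and blind compressed sensing has been
analyzed under structural constraints or with different random
measurements for each patch~\cite{GE11,AR15}. For phaseless data, learned
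patch dictionaries have been used with empirical
success~\cite{TEM16,KBK18}. We are not aware of an earlier uniqueness
theorem for~\eqref{eq:PR} with an unknown dictionary.

Our proof draws on several existing ideas. Comparing the tangent spaces of
two measurement sets at a generic point is Connelly's method in rigidity
theory~\cite{C05}; see~\cite{GTT19} for a version with an unknown graph.
Prolongations of systems of quadrics come from local projective
differential geometry~\cite{GH79}. Isolated autocorrelation lags and odd
cycles appear in~\cite{JOH17,ZZ26}, and~\cite{ZZ26} also certifies the rank
of a Jacobian at a very sparse signal. The passage from the image to the
dictionary adapts the counting arguments of~\cite{AEB06,HS15}.

\subsection{Patch Model and Main Results}
Fix a patch shape $Q\define\{0,\dots,s_1-1\}\times\{0,\dots,s_2-1\}$ with
$s\define s_1s_2$ pixels. We consider all grids such that $s_l$ divides
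$N_l$, and $N_l\geq2s_l$ whenever $s_l>1$. One-dimensional signals are the
case $N_2=s_2=1$. The patches are the sets $i+Q$, indexed by the subgroup
$H\define s_1\Z_{N_1}\times s_2\Z_{N_2}$ of order $p\define N/s$. We write
$x^i\in\R^s$ for the $i$-th patch of $x$, $\cE(x)$ for the $s\times p$
matrix of all patches, and $\cR$ for the inverse of $\cE$.

The true image is $x=\cR(\D\A)$, where $\D\in\R^{s\times n}$ has columns
(atoms) $d_1,\dots,d_n$ and each column $a^i$ of $\A$ has $k\geq1$
nonzeros. Throughout, we assume
\[
 n\geq s\geq13 .
\]
Let $\cT$ be the family of $k$-subsets of $\{1,\dots,n\}$. The supports
$T_i$ of the $a^i$ are drawn independently from a fixed distribution
$(\pi_T)_{T\in\cT}$ with all $\pi_T>0$, for instance the uniform one. We
call $(T_i)_{i\in H}$ the \emph{pattern} and collect the nonzero entries of
$\A$ in $\alpha\in\R^{pk}$. ``Almost every'' refers to Lebesgue measure.
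The parameters $s_1,s_2,n,k,\pi$ stay fixed while $p$ grows.

The trivial ambiguities form the finite group $\cG$ generated by the sign
change, the shifts by elements of $H$, and the reflection
$(\rho x)(z)\define x((s_1-1,s_2-1)-z)$. They preserve $\abs{\F x}$ and map
patches to patches, so they also act on pairs $(\D,\A)$. Two pairs are
\emph{equivalent} if they differ by an element of $\cG$ and a permutation
and rescaling of the atoms, compensated in $\A$.

We compare $x$ with a class that is much larger than the model. For an
integer $c\geq1$, a \emph{$c$-patch space} is a subspace
\begin{equation}\label{eq:patchspace}
 V'=\{x'\in\R^G:\ x'^{\,i}\in W_i'\ \text{ for all }i\in H\}
 \quad\text{with}\quad\dim V'\leq pk+c,
\end{equation}
where at most $c$ of the subspaces $W_i'\subseteq\R^s$ are distinct. Let
$\cM_c$ be the union of all $c$-patch spaces. For $c\geq2^{n'}$, this set
contains every image that can be encoded with at most $pk+c$ nonzeros in
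total, in any dictionary with $n'$ atoms.

\begin{thm}\label{thm:image}
Let $k<s/2$ and $c\geq1$. For almost every $\D$, there are $p_0,\kappa>0$
such that on every grid with $p\geq p_0$, the following holds with
probability at least $1-e^{-\kappa p}$ over the pattern. For almost every
$\alpha$,
\[
 \{x'\in\cM_c:\ \abs{\F x'}=\abs{\F x}\}=\cG x .
\]
\end{thm}

In other words, the true image is the sparsest one with its power spectrum,
even if every candidate may bring its own dictionary of bounded size. The
dictionary is determined as well.

\begin{thm}\label{thm:dict}
In the setting of Theorem~\ref{thm:image} with $c=\binom nk$, for almost
every $\alpha$ there are $C,\eps_0>0$, depending on $(\D,\A)$, with the
following property. Let $\D'\in\R^{s\times n}$ have unit-norm columns, let
$\A'$ have at most $k$ nonzeros per column, and suppose that
\[
 \eps\define\big\lVert\,\abs{\F\cR(\D'\A')}^2-\abs{\F x}^2\big\rVert_2
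 \leq\eps_0 .
\]
Then $(\D',\A')$ is within distance $C\eps$ of a pair equivalent to
$(\D,\A)$.
\end{thm}

\begin{prop}\label{prop:converse}
Let $s/2\leq k\leq s$. For every grid, every pattern and almost every
$(\D,\alpha)$, there is a continuum of images $\cR(\D'\A')$ with the same
Fourier magnitudes as $x$, where $\D'\in\R^{s\times n}$ and $\A'$ has the
same pattern as $\A$.
\end{prop}

\begin{rem}
Theorem~\ref{thm:dict} applies to the sparsity-constrained DOLPHIn
model~\cite{TEM16}, which minimizes
\[
 \tfrac14\big\lVert y-\abs{\F x'}^2\big\rVert_2^2
 +\tfrac\mu2\fro{\cE(x')-\D'\A'}^2
\]
over $x'\in[0,1]^G$, dictionaries $\D'$ with $n$ atoms of norm at most one,
and $\A'$ with $k$-sparse columns. Let $x\in[0,1]^G$ and
$y=\abs{\F x}^2+\zeta$. A global minimizer has objective value at most
$\norm{\zeta}_2^2/4$, so
$\norm{\abs{\F x'}^2-\abs{\F x}^2}_2\leq2\norm{\zeta}_2$ and
$\norm{x'-\cR(\D'\A')}_2\leq\norm{\zeta}_2/\sqrt{2\mu}$. Thus, for each
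$\mu>0$ and small noise, it recovers the image and the normalized
dictionary up to equivalence with error $O(\norm{\zeta}_2)$.
\end{rem}

\begin{rem}
The budget in~\eqref{eq:patchspace} cannot be raised to $k+1$ atoms per
patch. Changing the sign of the mean of $x$ preserves $\abs{\F x}$, and the
resulting patches are $(k+1)$-sparse once a constant atom is added to $\D$.
\end{rem}

\section{Proof Framework}\label{sec:framework}
We assume $k<s/2$ from now on, except in Section~\ref{subsec:converse}. Let
$W_T\define\spn(d_j:j\in T)$, and let $V$ be the space of images with
$x^i\in W_{T_i}$ for all $i$. We use the symmetric bilinear map
\[
 B(u,v)(\tau)\define\sum_{z-z'=\tau}\big(u(z)v(z')+u(z')v(z)\big),
 \qquad\tau\in G .
\]
For real $u,v$, we have $\F B(u,v)=2\sqrt N\,\Re(\F u\cdot\overline{\F v})$.
In particular, $\abs{\F x'}=\abs{\F x}$ if and only if $B(x',x')=B(x,x)$.

The proof of Theorem~\ref{thm:image} has two parts. First, if a set of
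images of positive measure had nontrivial rivals, then differentiating
$B(x',x')=B(x,x)$ three times would yield a \emph{linear} map that
preserves Fourier magnitudes on nearly all of $V$. Second, every such map
into a patch space is essentially trivial. Holding the rival dictionary
fixed costs a bounded number of dimensions, so both parts are designed to
tolerate such a loss.

\subsection{Regular Patterns}\label{subsec:regular}
Call patches $i,i'$ \emph{distant} if
$i-i'\notin\{0,\pm s_1\}\times\{0,\pm s_2\}$. Two pixels from distant
patches lie in different patches after any common translation. For large
$p$, a greedy choice gives disjoint sets $H_0,\dots,H_3\subseteq H$, each of
size at least $p/40$, whose union consists of pairwise distant patches. We
fix these sets before drawing the pattern.

A \emph{form} in $r$ variables is an expression
$\psi(h)=o+\sum_{l=1}^r n_lh_l$ with $o\in H$ and integers
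$\abs{n_l}\leq2$ that are not all zero. Two forms are distinct if their
offsets or their coefficient vectors differ. The pattern is
\emph{$m$-regular} if, for all $r,t\leq m$, all distinct forms
$\psi_1,\dots,\psi_t$, all $T^{(1)},\dots,T^{(t)}\in\cT$ and all
$X_1,\dots,X_r\in\{H,H_0,\dots,H_3\}$,
\begin{equation}\label{eq:regular}
 \Big\lvert\,\#\big\{h\in X_1\times\dots\times X_r:\
 T_{\psi_j(h)}=T^{(j)}\ \forall j\big\}
 -\prod_j\pi_{T^{(j)}}\prod_l\abs{X_l}\,\Big\rvert\leq\frac{p^r}{m}.
\end{equation}

\begin{lem}\label{lem:regular}
For fixed $m$ and large $p$, the pattern is $m$-regular with probability at
least $1-e^{-p/(64m^4)}$.
\end{lem}
\begin{IEEEproof}
Two distinct forms agree at no more than $16p^{r-1}$ points. For large $p$,
the expected count is therefore within $p^r/(2m)$ of the product
in~\eqref{eq:regular}. Changing one $T_i$ changes the count by at most
$4mp^{r-1}$. By the bounded differences inequality~\cite{M89}, the count
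deviates from its mean by more than $p^r/(2m)$ with probability at most
$2e^{-p/(32m^4)}$. The number of conditions~\eqref{eq:regular} is
polynomial in $p$, so a union bound finishes the proof.
\end{IEEEproof}

All remaining arguments are deterministic. We assume that the pattern is
$m$-regular, with first $m$ and then $p$ sufficiently large. Constants in
$O(\cdot)$ and $\Omega(\cdot)$, and the word ``bounded'', may depend on the
fixed parameters and on $\D$. They do not depend on $m$, the grid, the
pattern or the rival. The symbol $o(1)$ denotes a quantity that can be made
arbitrarily small by the choice of $m$ and $p$. We mostly
use~\eqref{eq:regular} as follows: the supports at boundedly many distinct
forms can be prescribed at will, and $\Omega(p^r)$ points $h$ realize the
prescription.

\subsection{Two Rigidity Statements}
Identify $u\in\R^G$ with the linear polynomial $\sum_zu(z)e_z$ in
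indeterminates $e_z$, and let $\partial_z$ be the derivative with respect
to $e_z$. For a subspace $U$, let $\Sym^dU$ be the span of all products of
$d$ elements of $U$. Quadratic maps on $U$ correspond to linear maps on
$\Sym^2U$ by evaluation at $u^2$. For a subspace $\Pi\subseteq\Sym^2U$ and
a linear map $\Gamma$ from $\Pi$ to images, define
\[
 \Pi^{(1)}\define\{\theta\in\Sym^3U:\ \partial_z\theta\in\Pi\ \forall z\},
 \qquad
 \cB_\Gamma(\theta)\define\sum_{z\in G}B\big(e_z,\Gamma(\partial_z\theta)\big)
 \quad(\theta\in\Pi^{(1)}).
\]
If $\Gamma$ is defined on all of $\Sym^2U$, then
$\cB_\Gamma(u^3)=3B(u,\Gamma(u^2))$.

We call $x\in V$ \emph{$q$-rigid} if $B(x,\cdot)$ is injective on $V$ and
the following holds. Whenever the inclusions of subspaces $U\subseteq V$,
$\Pi\subseteq\Sym^2U$ and $B(x,V)\subseteq Y$ each have codimension at most
$q$, every linear map $\Gamma:\Sym^2U\to V$ with
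$\cB_\Gamma(\Pi^{(1)})\subseteq Y$ has rank at most $q+1$.

\begin{prop}\label{prop:rigid}
Fix $q$, and let $m$ and $p$ be large in terms of $q,s,n,k,\pi$. Then there
is a nonzero polynomial in $(\D,\alpha)$ outside whose zero set $x$ is
$q$-rigid.
\end{prop}

The proof, in Appendix~\ref{app:rigid}, lets the dictionary degenerate and
the image tend to a single bright pixel. In this limit, the equations for
$\Gamma$ can be solved one pixel at a time.

\begin{prop}\label{prop:linear}
Suppose that any $s$ atoms of $\D$ are linearly independent and that no two
are orthogonal. Fix $c$ and $q$, and let $m$ and $p$ be large. Let $V'$ be
a $c$-patch space, let $U_1\subseteq V$ have codimension at most $q$, and
let $L:U_1\to V'$ be linear. If $x\in V$ and $x'\in V'$ satisfy
\begin{equation}\label{eq:linear}
 \abs{\F Lu}=\abs{\F u}\quad\text{and}\quad B(x',Lu)=B(x,u)
 \qquad\text{for all }u\in U_1,
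\end{equation}
then $x'\in\cG x$.
\end{prop}

The proof, in Appendix~\ref{app:linear}, first shows that $L$ is close to an
element of $\cG$ in the Frobenius norm. It then shows that the two differ
by a map of bounded rank.

\subsection{Identifying the Image}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:image}]
Enlarging $c$, we may assume that $c\geq\binom nk$ when excluding rivals.
(For smaller $c$, the set in the theorem is read as being contained in
$\cG x$; for $c\geq\binom nk$, we clearly have $\cG x\subseteq\cM_c$.) Put
$q\define c(s^2+1)$. There are countably many grids and patterns. Hence,
almost every $\D$ meets the assumptions of Proposition~\ref{prop:linear}
and makes none of the polynomials of Proposition~\ref{prop:rigid} vanish
identically in $\alpha$. Fix such a $\D$ and, by Lemma~\ref{lem:regular}, a
regular pattern. Then almost every $x\in V$ is $q$-rigid.

Suppose that the images $x\in V$ with a rival $x'\in\cM_c\setminus\cG x$,
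$\abs{\F x'}=\abs{\F x}$, form a set of positive measure. A $c$-patch space
is described by an assignment $H\to\{1,\dots,c\}$ and $c$ orthogonal
projectors, that is, by discrete data and $cs^2$ real parameters. All
conditions involved are semialgebraic. A semialgebraic family of nonempty
sets has a semialgebraic selection, and this selection is $C^3$ outside a
set of lower dimension~\cite[Chs.~6 and~7]{vdD98}. On some open subset of
$V$, we may thus take the assignment to be constant, and the rival and the
real parameters to be $C^3$ functions of $x$. Shrink this subset so that the
parameter map has constant rank, and pick a $q$-rigid point $x$ in it.

The level set of the parameter map through $x$ is a manifold of codimension
at most $cs^2$, and along it the rival stays in one patch space $V'$. Let
$U$ be its tangent space at $x$. Parametrize the manifold and the rivals by
small $u\in U$ as
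\[
 x+u+w_2(u)+w_3(u)+o(\norm u^3)\in V,\qquad
 x'+Lu+w_2'(u)+w_3'(u)+o(\norm u^3)\in V',
\]
where $L$ is linear and $w_d,w_d'$ are homogeneous of degree $d$. Both
images have the same autocorrelation. Comparing degrees gives
\begin{align}
 B(x,u)&=B(x',Lu),\label{eq:o1}\\
 B(u,u)+2B(x,w_2)&=B(Lu,Lu)+2B(x',w_2'),\label{eq:o2}\\
 B(u,w_2)+B(x,w_3)&=B(Lu,w_2')+B(x',w_3').\label{eq:o3}
\end{align}
By~\eqref{eq:o1}, $L$ is injective, so $LU$ has a complement $V''$ in $V'$
of dimension at most $q$. Again by~\eqref{eq:o1}, $B(x,V)$ has codimension
at most $q$ in $Y\define B(x,V)+B(x',V')$. Write
$w_2'(u)=L\Theta(u^2)+\Gamma'(u^2)$ with linear maps $\Theta$ into $U$ and
$\Gamma'$ into $V''$. Set
\[
 \Gamma(u^2)\define w_2(u)-\Theta(u^2),\qquad\Pi\define\ker\Gamma'.
\]
Polarizing~\eqref{eq:o2} shows that $B(u,v)-B(Lu,Lv)\in Y$ for all
$u,v\in U$. Taking $v=\Theta(u^2)$ and using~\eqref{eq:o3}, we get
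\[
 B(u,\Gamma(u^2))-B(Lu,\Gamma'(u^2))\in Y .
\]
Extend $L$ linearly to $\R^G$. Since cubes span $\Sym^3U$, it follows that
$\cB_\Gamma(\theta)-\sum_zB(Le_z,\Gamma'(\partial_z\theta))\in Y$ for all
$\theta\in\Sym^3U$. The sum vanishes for $\theta\in\Pi^{(1)}$. Rigidity of
$x$ now yields $\rank\Gamma\leq q+1$.

By~\eqref{eq:o1} and~\eqref{eq:o2},
\[
 B(Lu,Lu)-B(u,u)=2B(x,\Gamma(u^2))-2B(x',\Gamma'(u^2)),
\]
and the right-hand side lies in a fixed space of dimension at most $2q+1$.
Consequently, the quadratic forms
$u\mapsto\abs{(\F Lu)(\omega)}^2-\abs{(\F u)(\omega)}^2$, one for each
frequency $\omega$, span a space of dimension at most $2q+1$. Choose a basis
among them. Each basis element depends on only four real linear
functionals, so all the forms vanish on a subspace $U_1\subseteq U$ of
codimension at most $9q+4$ in $V$. Thus~\eqref{eq:linear} holds, and
Proposition~\ref{prop:linear} gives $x'\in\cG x$, a contradiction.
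\end{IEEEproof}

\subsection{Identifying the Dictionary}
For a fixed pattern, let $\Psi(\D,\alpha)\define\abs{\F\cR(\D\A)}^2$. The
derivative of this polynomial map attains its maximal rank almost
everywhere, and its rank is locally constant at those points.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dict}]
After discarding null sets as above, we may assume that the rank of
$d\Psi$ is maximal at $(\D,\alpha)$, that $\alpha$ has no zero entry, and
that any $k$ patches with a common support are linearly independent. These
properties are invariant under rescaling of atoms, so we may normalize the
columns of $\D$.

Consider pairs $(\D_\ell,\A_\ell)$ as in the theorem whose misfits
$\eps_\ell$ tend to zero. We claim that along a subsequence, and after
applying an equivalence, they have the true pattern and converge to
$(\D,\A)$. Their images are bounded by Parseval's identity. Pass to a
subsequence such that the $i$-th column of $\A_\ell$ is supported in a fixed
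$T_i'\in\cT$, the images converge to some $x'$, the dictionaries converge to
some $\D'$, and for each $T\in\cT$ the span of the corresponding atoms
converges to a subspace $W_T'$ of dimension at most $k$. Then $x'\in\cM_c$,
so by Theorem~\ref{thm:image} we may assume that $x'=x$.

Each $T$ occurs in $\Omega(p)$ patches. Some $k$ of these have the same
$T_i'=T'$, and therefore $W_T=W_{T'}'$. As the $W_T$ are distinct,
$T\mapsto T'$ is a bijection of $\cT$. It follows that each column of $\D'$
lies in at least $\binom{n-1}{k-1}$ of the spaces $W_T$. Since any $2k$ atoms
of $\D$ are independent, a combination of exactly $r\leq k$ atoms lies in
exactly $\binom{n-r}{k-r}$ of these spaces. This forces $r=1$. Moreover, two
columns of $\D'$ cannot be parallel, since they would then lie in more than
$\binom{n-1}{k-1}$ of the spaces. Hence $\D'=\D$ after a signed permutation.
Independence of any $2k$ atoms now gives $\A_\ell\to\A$ and $T_i'=T_i$,
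which proves the claim.

Applied to constant sequences, the claim shows that there are only finitely
many normalized pairs with $\eps=0$. The restriction of $\Psi$ to the
manifold of normalized pairs has constant rank near $(\D,\alpha)$, and its
level set is finite. By the constant rank theorem, its derivative is
injective. This gives the asserted bound for all pairs near $(\D,\A)$ with
the true pattern. If the theorem failed for $C=\ell$ and $\eps_0=1/\ell$ for
every $\ell$, the resulting sequence would contradict the claim.
\end{IEEEproof}

\subsection{Sharpness of the Threshold}\label{subsec:converse}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:converse}]
A real image has at most $N/2+2$ distinct Fourier magnitudes, so
$\rank d\Psi\leq N/2+2$. On the other hand, consider the map
$(\D,\alpha)\mapsto x$ at a generic point. Varying $\alpha$ yields the $pk$
directions in $V$. Moving an atom used by patch $i$ orthogonally to
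$W_{T_i}$ yields $s-k$ further directions. The rank of this map is thus at
least $(p-1)k+s\geq N/2+s/2>N/2+2$. At almost every point, the level set of
$\Psi$ is therefore a manifold along which $x$ is not constant.
\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:conclusion}
We have shown that the power spectrum of one large image contains enough
information to learn a generic patch dictionary and to recover the phases
with it, precisely when $k<s/2$. When the patches are observed directly, a
generic dictionary is identifiable for all $k\leq s-1$~\cite{GTC05}. Losing
the phases therefore halves the admissible sparsity. At the level of
identifiability, this also answers the question in~\cite{TEM16} of how the
phaseless problem compares with the linear one.

Several questions remain. Our argument is asymptotic. It needs every
support to occur many times and in many constellations, so the resulting
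$p_0$ is far beyond practical image sizes. A parameter count suggests that
$p$ of order $ns/(s/2-k)$ might suffice. The constants in
Theorem~\ref{thm:dict} depend on the instance, and we have not bounded them
in terms of $p$. The assumption $s\geq13$ is used only for convenience in
Appendix~\ref{app:rigid} and is probably unnecessary for
Theorem~\ref{thm:image}. It would also be interesting to treat overlapping
patches and curved patch manifolds.

Finally, we do not know whether the unique solution can be computed
efficiently. Experiments indicate that~\eqref{eq:PR} is hard at linear
sparsity even in a known basis~\cite{ELB18}. For noiseless data from our
model, the results above show that the remaining obstacle is computational,
since every global minimizer is correct.

\appendices
\section{Rigidity Proof}\label{app:rigid}
This appendix proves Proposition~\ref{prop:rigid}. We work over $\C$, with
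$B$ extended bilinearly. For $X\subseteq G$, we write $\C^X$ for the space of
images supported on $X$. No constant in this appendix depends on $\D$.

\subsection{A Degenerate Dictionary}
Identify $Q$ with $G/H$. We choose $\max\{k,2\}+1$ disjoint subsets of $Q$,
called \emph{channels}, with indicator vectors $w_0,w_1,\ldots\in\C^s$.
Channel $0$ is $\{t_0\}$ with $t_0=0$. The others are singletons $\{t_j\}$
such that the classes $\pm t_1,\pm t_2,\dots$ are all distinct in $G/H$.
There is room for $\lceil s/2\rceil-1\geq k$ such singletons, unless both
$s_1$ and $s_2$ are even, in which case there is room for $s/2-2$. If both
are even and $k=s/2-1$, we let the last channel consist of the three
elements of order two in $G/H$. In every case, channels $0$, $1$ and $2$ are
singletons.

For $k=1$, take $d_1=w_0$, $d_2=w_1$ and $d_j=w_2$ for $j\geq3$. For
$k\geq2$, choose $v_1,\dots,v_n\in\spn(w_1,\dots,w_k)$ as follows. For
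$j\leq k$, let $v_j=w_j$, and let $v_{k+j}$ be generic subject to having
$w_j$-coordinate zero. Let the remaining vectors be generic. A generic
square matrix of size at least two with at most one prescribed zero in each
row and column is nonsingular. Hence, the only dependent $k$-subsets are
\[
 (\{1,\dots,k\}\setminus\{j\})\cup\{k+j\},\qquad j=1,\dots,k.
\]
Put $d_{k+j}=v_{k+j}+\eps w_0$ for $j\leq k$, and $d_l=v_l$ otherwise. For the
$j$-th exceptional subset $T$ and $\eps\neq0$, the space $W_T$ is spanned by
all channel vectors except $w_j$. For every other $T$, it tends to
$\spn(w_1,\dots,w_k)$ as $\eps\to0$.

In both cases, each $W_T$ has a limit spanned by $k$ channel vectors. We say
that these channels are \emph{on} for $T$. By construction,
\begin{equation}\label{eq:onoff}
 \text{for any two channels $j\neq l$, there is a $T$ for which $j$ is on
 and $l$ is off.}
\end{equation}
Channel $0$ is on for exactly $k$ supports. By averaging over permutations
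of the atoms, we can arrange that their total probability $\beta$ satisfies
$0<\beta\leq k/\binom nk\leq1/n\leq1/13$.

Let $V_0$ be the limit of $V$, and let $S\subseteq G$ be the set of pixels
that belong to a channel that is on in their patch. Then
$V_0=\C^\Sigma\oplus V_1\subseteq\C^S$, where $\Sigma\define S\cap H$ and
$V_1$ is supported outside $H$. By regularity, $\Sigma$ meets $H_3$.
Translating the pattern and the sets $H_j$ together preserves regularity, so
we may assume that $0\in\Sigma\cap H_3$. Define
\[
 \Lambda\define G\setminus(H\cup S\cup-S),\qquad
 I\define S\cap\bigcup_{j=0}^2(H_j+t_j).
\]
Then $\C^I\subseteq V_0$ and $\abs I=\Omega(p)$. The pixels of $I\cup\{0\}$
lie in pairwise distant patches.

\subsection{The Tangent Space in the Limit}
\begin{lem}\label{lem:jac}
There is an $a\in\C^\Sigma$ such that $B(a,\cdot)$ is injective on
$\C^\Sigma$.
\end{lem}
\begin{IEEEproof}
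Note that $B(e_b,\delta)(\tau)=\delta(b+\tau)+\delta(b-\tau)$. Starting from
$C_0\define\{h\in\Sigma\cap-\Sigma:2h\neq0\}$, we construct points
$b_t\in\Sigma$ and symmetric sets $C_0\supseteq C_1\supseteq\cdots$ with
$\abs{C_t}\leq2^{-t}\abs{C_0}$. Given $C_t\neq\emptyset$, put
$F_t\define\bigcup_{t'<t}(C_{t'}\pm b_{t'})$. Call $b\in\Sigma$ \emph{good}
for $h\in C_t$ if
\[
 h-b\notin\Sigma\cup-\Sigma\cup F_t\qquad\text{and}\qquad2b-h\notin C_t .
\]
By regularity, $\abs\Sigma=(\beta+o(1))p$ and
$\abs{C_0}\leq(\beta^2+o(1))p$, and at most $(2\beta^2+o(1))p$ points
$b\in\Sigma$ satisfy $h-b\in\Sigma\cup-\Sigma$. The other conditions exclude
at most $\abs{F_t}+4\abs{C_t}\leq4\abs{C_0}$ points. Since $6\beta<1/2$, at
least half of $\Sigma$ is good for each $h$. Hence some $b_t$ is good for at
least half of $C_t$. Let $\Lambda_t$ be the set of lags $h-b_t$ for these
$h$. Obtain $C_{t+1}$ from $C_t$ by deleting these $h$ and their negatives.

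Let $K_t$ be the space of odd functions supported on $C_t$. For
$\delta\in K_t$, the construction ensures two things:
\begin{enumerate}
\item[(i)] if $B(e_{b_t},\delta)$ vanishes on $\Lambda_t$, then
$\delta\in K_{t+1}$;
\item[(ii)] $B(e_{b_t},\delta)$ vanishes on $\Lambda_{t'}$ for all $t'>t$.
\end{enumerate}
Both remain true for $t=-1$ if we set $b_{-1}\define0$,
$K_{-1}\define\C^\Sigma$ and $\Lambda_{-1}\define\Sigma\cup-\Sigma$.

We show by downward induction that there is an $a_t\in\C^\Sigma$ for which
$B(a_t,\cdot)$, restricted to the lags $\bigcup_{t'\geq t}\Lambda_{t'}$, is
injective on $K_t$. This is trivial once $C_t$ is empty. For the induction
step, try $a_t=e_{b_t}+\eps a_{t+1}$. If this failed for a sequence of
nonzero $\eps\to0$, unit kernel vectors would accumulate at some
$\delta\neq0$. By~(i), $\delta\in K_{t+1}$. By~(ii), $B(a_{t+1},\delta)$
vanishes on $\bigcup_{t'>t}\Lambda_{t'}$. This contradicts the induction
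hypothesis. Finally, take $a=a_{-1}$.
\end{IEEEproof}

Consider complex parameters $(\D,\alpha,\mathbf E)$ with
$\mathbf E\in\C^{pk\times\abs I}$. They determine $V$, $x$, and the span
$U_0\subseteq V$ of the images whose coefficient vectors are the columns of
$\mathbf E$. Call the parameters \emph{admissible} if $\dim V=pk$,
$\dim U_0=\abs I$, and $B(x,\cdot)$ is injective on $V$. This is a Zariski
open condition. Limits of subspaces are taken in Grassmannians, which are
compact.

\begin{lem}\label{lem:limit}
There is a sequence of admissible parameters along which $V\to V_0$,
$x\to e_0$, $U_0\to\C^I$, and $B(x,V)$ tends to a space whose elements vanish
on $\Lambda$.
\end{lem}
\begin{IEEEproof}
We first check that $B(e_0,\delta)(\tau)=\delta(\tau)+\delta(-\tau)$ is
injective on $V_1$. For a singleton channel, this is clear, because the
class $-t_j$ belongs to no channel. For the three-element channel, let
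$f(h)$ be its coefficient in patch $h$. A kernel vector satisfies
$f(h)=-f(-h-o)$ for each $o\in\{(s_1,0),(0,s_2),(s_1,s_2)\}$. Then $f$ is
invariant under both generators of $H$, so it is constant and hence zero.

The conclusion of Lemma~\ref{lem:jac} holds for a dense set of
$a\in\C^\Sigma$. The map $B(a,\cdot)$ preserves both $\C^H$ and
$\C^{G\setminus H}$. For such $a$ close to $e_0$, it is therefore injective
on $V_0$. Moreover, $B(a,V_0)\subseteq\C^H\oplus B(a,V_1)$. As $a\to e_0$, the
latter space tends to $\C^H\oplus B(e_0,V_1)$, whose elements vanish on
$\Lambda$. For each such $a$, the dictionaries constructed above give
admissible parameters with $V\to V_0$, $x\to a$, $U_0\to\C^I$ and
$B(x,V)\to B(a,V_0)$. A diagonal subsequence has the required properties.
\end{IEEEproof}

\subsection{Solving the Limit Equations}
\begin{lem}\label{lem:peel}
Fix $q$. Let $U\subseteq\C^I$ and $\Pi\subseteq\Sym^2U$ have codimension at
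most $q$, and let $\Gamma:\Pi\to\C^S$ be linear. If the space
$\cY\define\{\cB_\Gamma(\theta)|_\Lambda:\theta\in\Pi^{(1)}\}$ has dimension
at most $q$, then $\Gamma(\Pi)\subseteq\C e_0$.
\end{lem}
\begin{IEEEproof}
For $J\subseteq I$, put
\[
 U_J\define U\cap\C^J,\qquad\Pi_J\define\Pi\cap\Sym^2U_J,\qquad
 U^J\define\{u\in U:uU_J\subseteq\Pi\}.
\]
In any basis of an ambient space, a subspace of codimension at most $q$ is
spanned by vectors with at most $q+1$ nonzero coordinates. Applying this
twice shows that $\Pi$ is spanned by the spaces $\Pi_J$ with
$\abs J\leq2(q+1)^2$. The space $U^J$ has codimension at most $q(\abs J+1)$
in $\C^I$. For $u\in U^J$ and $\phi\in\Pi_J$, we have $u\phi\in\Pi^{(1)}$ and
\begin{equation}\label{eq:product}
 \cB_\Gamma(u\phi)=B(u,\Gamma\phi)
 +\sum_{b\in J}B\big(e_b,\Gamma(u\,\partial_b\phi)\big).
\end{equation}
In both steps below, $J$ is of bounded size, $\phi\in\Pi_J$,
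$\gamma\define\Gamma\phi$ and $R\define q(\abs J+2)+1$.

\emph{Step 1: $\gamma$ is supported on $J\cup\{0\}$.}
Let $z\in S\setminus(J\cup\{0\})$, and choose $j\in\{0,1\}$ with
$z-t_j\notin H$. We look for $h_1,\dots,h_R\in H_j$ such that the pixels
$a_l\define h_l+t_j$ and the lags $\tau_l\define z-a_l$ satisfy
\begin{equation}\label{eq:demands}
 a_l\in S,\qquad b\pm\tau_l\notin S\ \ (b\in J\cup\{0\}),\qquad
 a_{l'}+\tau_l\notin S\ \ (l'\neq l),\qquad
 a_{l'}-\tau_l\notin S\ \ (\text{all }l').
\end{equation}
The patches of these pixels are forms in $h$ with linear parts $\pm h_l$,
$h_{l'}-h_l$ and $h_{l'}+h_l$. Each linear part of the last two kinds belongs
to a single pixel. The points of $J\cup\{0\}$ lie in distant patches, so the
pixels $b+\tau_l$ give distinct forms, and so do the pixels $b-\tau_l$. The
only possible coincidence is that one pixel $b-\tau_l$ shares its patch with
$a_l=z-\tau_l$. These two pixels are different because $b\neq z$, and
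by~\eqref{eq:onoff} one support meets both demands. Regularity therefore
provides a solution of~\eqref{eq:demands}.

The $a_l$ are then distinct points of $I$, and $\tau_l\in\Lambda$. For
$u\in U^J$ supported on $\{a_1,\dots,a_R\}$, equations~\eqref{eq:product}
and~\eqref{eq:demands} give
\[
 \cB_\Gamma(u\phi)(\tau_l)=u(a_l)\gamma(z),\qquad l=1,\dots,R.
\]
Such $u$ form a space of dimension at least $q+1$. As $\dim\cY\leq q$, we
conclude that $\gamma(z)=0$.

\emph{Step 2: $\gamma$ vanishes on $J$.}
Let $\Lambda'$ be the union of the supports of all vectors in $\cY$ that have
at most $(\abs J+2R+1)^2$ nonzero entries. At most $q$ of these vectors span
all of them, so $\Lambda'$ has bounded size.

Let $b\in J$. This pixel lies in one of the channels $0,1,2$. Choose sets
$J_1,J_2\subseteq I\setminus J$ of $R$ pixels each, one in each of the other
two channels, and put $J^+\define J\cup J_1\cup J_2$. We require that all the
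lags
\begin{equation}\label{eq:lags}
 b-a,\qquad b-a',\qquad a-a'\qquad(a\in J_1,\ a'\in J_2)
\end{equation}
lie in $\Lambda\setminus\Lambda'$ and have only one representation as a
difference of two points of $J^+\cup\{0\}$. Such a choice exists. None of the
lags is in $H$, since the channels differ. Membership of the new pixels in
$S$, and of the lags in $\Lambda$, prescribes supports at distinct forms in
$2R$ variables; here, $a$ and $a-b$ lie in different patches because they are
translates of $b$ and $0$, and likewise for $a'$. This leaves
$\Omega(p^{2R})$ choices, of which the remaining requirements exclude only
$O(p^{2R-1})$.

By the choice of $R$, there are nonzero $u\in U^J\cap\C^{J_1}$ and
$w\in U^J\cap\C^{J_2}$ with $uw\in\Pi$. Put $v\define\partial_b\phi\in U_J$.
The cubics $u\phi$, $w\phi$ and $uwv$ have all their derivatives in
$\Pi_{J^+}$. By Step~1, applied to $J^+$, their images under $\cB_\Gamma$ are
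supported on differences of points of $J^+\cup\{0\}$. By the definition of
$\Lambda'$, these images vanish at the lags~\eqref{eq:lags}. Pick $a,a'$ with
$u(a)w(a')\neq0$. Evaluating the three images at the three lags, in order,
gives
\begin{align*}
 u(a)\gamma(b)+\Gamma(uv)(a)&=0,\\
 w(a')\gamma(b)+\Gamma(wv)(a')&=0,\\
 w(a')\,\Gamma(uv)(a)+u(a)\,\Gamma(wv)(a')&=0 .
\end{align*}
Hence $2u(a)w(a')\gamma(b)=0$, so $\gamma(b)=0$. Together with Step~1, this
shows that $\gamma\in\C e_0$.
\end{IEEEproof}

\subsection{Passing to Generic Parameters}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:rigid}]
Call admissible parameters \emph{bad} if there are inclusions
$U\subseteq U_0$, $\Pi\subseteq\Sym^2U$ and $B(x,V)\subseteq Y$ of codimension
at most $q$ and a linear map $\Gamma:\Pi\to V$ such that
\[
 \cB_\Gamma(\Pi^{(1)})\subseteq Y\qquad\text{and}\qquad
 \Gamma(\Pi)\not\subseteq\C x .
\]
By Chevalley's theorem, projections of constructible sets are
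constructible~\cite{H92}, so the bad set is constructible. It is therefore
either contained in a proper algebraic subset or dense in the Euclidean
topology. Suppose that it is dense. Then the sequence in
Lemma~\ref{lem:limit} can be taken to consist of bad parameters.

Adding to $\Gamma$ a map into $\C x$ changes $\cB_\Gamma(\theta)$ by an element
of $B(x,U)\subseteq Y$. We may thus assume that $\Gamma$ takes values in the
Hermitian complement of $x$. Extend it by zero on the Hermitian complement
of $\Pi$ in $\Sym^2\C^G$, and scale it to norm one. Along a subsequence, all
dimensions are constant and $U,\Pi,\Pi^{(1)},Y,\Gamma$ converge to limits
$U_*,\Pi_*,\Xi,Y_*,\Gamma_*$. The map $\Gamma_*$ is nonzero on $\Pi_*$ and takes
values in $V_0\cap e_0^\perp$. Furthermore, $\Xi\subseteq\Pi_*^{(1)}$ and
$\cB_{\Gamma_*}(\Xi)\subseteq Y_*$, and the restriction of $Y_*$ to $\Lambda$
has dimension at most $q$.

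The space $\Xi$ has bounded codimension in $\Pi_*^{(1)}$. To see this, let
$\Pi$ be any subspace of codimension $t$ in $\Sym^2U$. The annihilator of
$\Pi^{(1)}$ is spanned by the products of linear functionals on $U$ with the
$t$ quadrics that define $\Pi$. Choose these quadrics with distinct leading
monomials. Two distinct quadratic monomials have at most one common cubic
multiple. Hence, the codimension of $\Pi^{(1)}$ lies between
$t\dim U-\binom t2$ and $t\dim U$. It follows that
$\dim\Pi_*^{(1)}-\dim\Xi\leq\binom q2$. Lemma~\ref{lem:peel}, with
$q+\binom q2$ in place of $q$, now gives $\Gamma_*(\Pi_*)\subseteq\C e_0$, a
contradiction.

Thus, some nonzero polynomial in $(\D,\alpha,\mathbf E)$ vanishes at all
parameters that are bad or not admissible. View it as a polynomial in
$\mathbf E$, take one of its nonzero coefficients, and let $(\D,\alpha)$ be a
real point at which this coefficient does not vanish. Then $B(x,\cdot)$ is
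injective on $V$, and a generic choice of $U_0$ is not bad.

Let $U,\Pi,Y,\Gamma$ be as in the definition of rigidity, complexified, and
suppose that $\rank\Gamma\geq q+2$. Then there are $u_1,\dots,u_{q+2}\in U$ for
which the vectors $\Gamma(u_j^2)$ are independent. The conditions
\[
 U_0+U=V\qquad\text{and}\qquad\dim\Gamma\big(\Sym^2(U_0\cap U)\big)\geq q+2
\]
define a Zariski open set of subspaces $U_0$. It is nonempty, because
$\abs I\geq2q+2$ allows $U_0$ to contain all the $u_j$ and a complement of $U$.
Choose $U_0$ in this set that is not bad. Then $\Gamma$ maps
$\Pi\cap\Sym^2(U_0\cap U)$ into $\C x$. This subspace has codimension at most
$q$ in $\Sym^2(U_0\cap U)$, so the dimension above is at most $q+1$. This
contradiction shows that $x$ is $q$-rigid.
\end{IEEEproof}

\section{Classification of Linear Ambiguities}\label{app:linear}
This appendix proves Proposition~\ref{prop:linear}. All spaces are real. Let
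$P_T$, $P_i'$, $P$ and $P'$ be the orthogonal projectors onto $W_T$, $W_i'$,
$V$ and $V'$. The assumptions on $\D$ have three consequences:
\begin{enumerate}
\item[(D1)] If $MP_T$ does not depend on $T$, then $M=0$.
\item[(D2)] A symmetric matrix that commutes with every $P_T$ is a multiple
of $\I$.
\item[(D3)] The eigenvalues of $\bar P\define\sum_T\pi_TP_T$ lie in $(0,1)$.
\end{enumerate}
Indeed, $W_T\cap W_{T'}=\spn(d_j:j\in T\cap T')$, and the atoms span $\R^s$.
In~(D1), taking disjoint $T,T'$ shows that each row of $M$ is orthogonal to
every $W_T$. In~(D2), all atoms are eigenvectors, and their eigenvalues agree
because no two of them are orthogonal. For~(D3), no nonzero vector lies in
all the $W_T$ or is orthogonal to all of them. Since~(D1) and~(D2) describe
kernels of fixed linear maps, they also hold approximately: an error $\eps$
in the hypothesis causes an error $O(\eps)$ in the conclusion.

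Put $\xi_T(i)\define\mathbf 1[T_i=T]-\pi_T$. By regularity,
\begin{equation}\label{eq:corr}
 \sum_{i\in H}\xi_T(i+h_1)\cdots\xi_T(i+h_t)=o(p)
 \qquad\text{for distinct }h_1,\dots,h_t\text{ and }1\leq t\leq4 .
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:linear}]
\emph{Step 1: Extending $L$.}
For each frequency $\omega$, the real-linear maps $u\mapsto(\F u)(\omega)$ and
$u\mapsto(\F Lu)(\omega)$ have the same modulus on $U_1$. They therefore differ
by a rotation or a reflection of $\C$, or by a sign if $\omega=-\omega$. The
reflection $\rho$ conjugates Fourier coefficients up to unimodular factors.
Hence, $L$ is the restriction of an orthogonal matrix
\[
 g=g_++g_-\rho ,
\]
where $g_+$ and $g_-$ are real convolutions on $G$. At each frequency, one of
their two multipliers has modulus one and the other is zero. Split into
$s\times s$ blocks indexed by patches, $g_+$ is block circulant and $g_-\rho$ is
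block Hankel, so that
\begin{equation}\label{eq:blocks}
 g_{ij}=M^+_{i-j}+M^-_{i+j},\qquad
 \sum_{h\in H}\big(\fro{M^+_h}^2+\fro{M^-_h}^2\big)=s .
\end{equation}
The subspace $gU_1$ has bounded codimension in both $gV$ and $V'$. Therefore,
\begin{equation}\label{eq:intertwine}
 \sum_{i,j}\fro{P_i'g_{ij}-g_{ij}P_{T_j}}^2=\fro{P'-gPg^\top}^2=O(1).
\end{equation}

\emph{Step 2: Boundedly many blocks carry almost all the mass.}
There is a set $\cA$ of at least $p/c$ patches on which $P_i'$ equals one
projector $P_*$. Let $E$ be the set of $h\in H$ such that, for some $T$, one of
the sums $\sum_{i\in\cA}\xi_T(i-h)$ and $\sum_{i\in\cA}\xi_T(h-i)$ exceeds
$\pi_T\abs\cA/2$ in modulus. Suppose that $t$ values of $h$ do so for the same
$T$ and the same kind of sum. Add these sums with suitable signs. The
Cauchy--Schwarz inequality and~\eqref{eq:corr} give
$\Omega(t^2p^2)\leq p\,(tp+t^2o(p))$. Hence $\abs E=O(1)$. We claim that
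\begin{equation}\label{eq:tail}
 \eta^2\define\sum_{h\notin E}\big(\fro{M^+_h}^2+\fro{M^-_h}^2\big)=O(1/p).
\end{equation}

Keep only the terms of~\eqref{eq:intertwine} with $i\in\cA$ and
$i\pm j\notin E$, and expand the squares using~\eqref{eq:blocks}. Each block
$M^\pm_h$ with $h\notin E$ occurs together with each support $T_j=T$ at least
$\pi_T\abs\cA/2-4\abs E$ times. By~(D1),
$\sum_T\fro{P_*M-MP_T}^2=\Omega(\fro M^2)$, uniformly in $P_*$. The pure
squares thus contribute $\Omega(p)\eta^2$.

The mixed terms form a combination, with bounded coefficients, of boundedly
many sums
\[
 \sum_{i\in\cA}\sum_{j\in H}\big(\pi_T+\xi_T(j)\big)f^+(i-j)f^-(i+j).
\]
Here, $f^\pm(h)$ is a fixed entry of $M^\pm_h$ for $h\notin E$ and is zero on
$E$, so $\norm{f^\pm}_2\leq\eta$. Convolution with $f^+$ has operator norm at
most $1+\abs E$, since it is a submatrix of $g_+$ before the values on $E$ are
removed. The part containing $\pi_T$ is therefore at most
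\[
 \sum_i\abs{(f^+*f^-)(2i)}\leq2\sqrt p\,\norm{f^+*f^-}_2=O(\sqrt p)\,\eta .
\]
The part containing $\xi_T$ equals $(f^+)^\top Zf^-$, where $Z_{hh'}$ is the sum
of $\mathbf 1_\cA(i)\xi_T(j)$ over all $(i,j)$ with $i-j=h$ and $i+j=h'$. We
bound $\norm Z_2^4\leq\operatorname{tr}(ZZ^\top ZZ^\top)$ by counting four-cycles,
as for quasirandom graphs~\cite{CGW89}. The trace is a sum over the quadruples
\[
 (i,j),\quad(i+u,j+u),\quad(i+v,j-v),\quad(i+u+v+t,\,j+u-v+t)
\]
with $i,j,u,v,t\in H$ and $2t=0$. For fixed $u,v,t$, the sums over $i$ and $j$
factor. Thus,
\[
 \norm Z_2^4\leq p\sum_{u,v,t}\Big\lvert\sum_j
 \xi_T(j)\,\xi_T(j+u)\,\xi_T(j-v)\,\xi_T(j+u-v+t)\Big\rvert=o(p^4)
\]
by~\eqref{eq:corr}, because the four shifts are distinct for all but $O(p)$
triples. Altogether,
$\Omega(p)\eta^2\leq O(1)+O(\sqrt p)\,\eta+o(p)\,\eta^2$, which
proves~\eqref{eq:tail}.

\emph{Step 3: $g$ is close to a trivial ambiguity.}
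Attach to the block $M^+_h$ the form $\psi(i)=i-h$, and to $M^-_h$ the form
$\psi(i)=h-i$. For each block $M$ with form $\psi$, equation~\eqref{eq:blocks}
gives $\sum_i\fro{g_{i,\psi(i)}-M}^2\leq4s$. So, by~\eqref{eq:intertwine},
$\sum_i\fro{P_i'M-MP_{T_{\psi(i)}}}^2=O(1)$. For two blocks $M,\tilde M$ with
forms $\psi,\tilde\psi$, comparison with $M^\top P_i'\tilde M$ eliminates the
rival projectors and yields
\[
 \sum_i\fro{P_{T_{\psi(i)}}M^\top\tilde M-M^\top\tilde MP_{T_{\tilde\psi(i)}}}^2
 =O(1).
\]
If $\psi\neq\tilde\psi$, every pair of supports occurs $\Omega(p)$ times in this
sum, and~(D1) gives $M^\top\tilde M=O(p^{-1/2})$. If $\psi=\tilde\psi$,
then~(D2) shows that $M^\top M$ is within $O(p^{-1/2})$ of a multiple of $\I$.

By~\eqref{eq:blocks} and~\eqref{eq:tail}, some block $M$ has norm $\Omega(1)$.
It then has a bounded inverse, and so every other block is $O(p^{-1/2})$.
Using~\eqref{eq:tail} once more, the other blocks have total squared norm
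$O(1/p)$.

Applying one element of $\cG$ to $x'$, $V'$ and the values of $L$ preserves all
hypotheses. We may therefore assume that the large block is $M^+_0$. Any two
distinct pixels of $Q$ can be moved into different patches by a common
translation. As $g_+$ is a convolution, each off-diagonal entry of $M_0^+$ thus
reappears in another block and is $O(p^{-1/2})$. The diagonal entries are all
equal, and by~\eqref{eq:blocks} they are $\pm1+O(1/p)$. After a sign change, we
obtain
\begin{equation}\label{eq:close}
 \fro{g_+-\I}=O(1),\qquad\fro{g_-}=O(1).
\end{equation}
In particular, the multiplier of $g_-$ is nonzero at only $O(1)$ frequencies.
After shrinking $U_1$ by a bounded number of dimensions, we have $L=g_+$ on
$U_1$. Also,~\eqref{eq:intertwine} and~\eqref{eq:close} give
$\fro{P'-P}=O(1)$. Projectors of different ranks are at distance at least
one, so $\dim W_i'=k$ for all but $O(1)$ patches.

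\emph{Step 4: $g_+-\I$ has bounded rank.}
In this step, write $K\define g_+$. Let $r$ be the codimension of $U_1$ in $V$,
and put $r_1\define\abs\cT^2r$. Let $\cI,\cJ$ be disjoint sets of at most $r_1+1$
patches each, and let $T,T'\in\cT$. A common translation of $\cI$ and $\cJ$ does
not change the block submatrices $K_{\cI\cI}$ and $K_{\cI\cJ}$. By regularity, we
may thus assume that $T_i=T$ and $\dim W_i'=k$ on $\cI$, and that $T_j=T'$ on
$\cJ$. The inclusion $KU_1\subseteq V'$ then implies
\[
 \dim\big(K_{\cI\cI}W_T^{\cI}+K_{\cI\cJ}W_{T'}^{\cJ}\big)\leq k\abs\cI+r .
\]
Each block of $K$ is repeated $p$ times, so~\eqref{eq:close} gives
$K_{\cI\cI}=\I+O(p^{-1/2})$. This matrix is invertible, and therefore
\[
 \rank\Big(\big(\I\otimes(\I-P_T)\big)K_{\cI\cI}^{-1}K_{\cI\cJ}
 \big(\I\otimes P_{T'}\big)\Big)\leq r .
\]
Average these matrices over $T$ and $T'$ with weights $\pi_T\pi_{T'}$. By~(D3),
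$\rank K_{\cI\cJ}\leq r_1$. A minor of size $r_1+1$ involves at most $r_1+1$
patches on each side, so this bound holds for \emph{all} disjoint $\cI,\cJ$.

Among the nonsingular square submatrices of $K$ whose rows and columns come
from disjoint sets of patches, choose a largest one, possibly empty. Let $X$
and $X'$ be its sets of row and column pixels. Suppose that $z,z'$ lie in
different patches, neither of which meets $X\cup X'$. Adding row $z$ and column
$z'$ produces a singular matrix, so
$K_{zz'}=K_{zX'}K_{XX'}^{-1}K_{Xz'}$. It follows that $K$ differs from a
block-diagonal matrix $\Delta=\operatorname{diag}(\Delta_i)$ by a matrix of
bounded rank.

Since $K$ commutes with every shift $\sigma$ of $G$, the rank of
$\sigma\Delta\sigma^{-1}-\Delta$ is bounded uniformly in $\sigma$. For the shift
by $h\in H$, this says that $\Delta_{i+h}=\Delta_i$ for all but $O(1)$ patches
$i$. Averaging over $h$ shows that all but $O(1)$ of the $\Delta_i$ coincide, so
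we may assume that they all do. For an arbitrary shift,
$\sigma\Delta\sigma^{-1}-\Delta$ is now invariant under $H$ and has at most $2s$
nonzeros in each row and column. If it were nonzero, it would have
$\Omega(p)$ nonzero rows with disjoint supports, contradicting the rank bound.
Hence $\Delta$ is a block-diagonal convolution. By the translation argument of
Step~3, it is a real multiple of $\I$. The multiplier of $K$ thus equals one
real number at all but $O(1)$ frequencies. This number has modulus one, and
by~\eqref{eq:close} it is $1$.

\emph{Step 5: $x'=x$.}
By Step~4, $U_2\define\{u\in U_1:Lu=u\}\subseteq V\cap V'$ has bounded
codimension in both $V$ and $V'$. Hence $W_i'=W_{T_i}$ for all but $O(1)$
patches. The difference $w\define x-x'$ thus satisfies $w^i\in W_{T_i}$ for all
but $O(1)$ patches. By~\eqref{eq:linear}, it also satisfies $B(w,u)=0$ for all
$u\in U_2$.

Consider any image $v$ with boundedly many nonzero Fourier coefficients. Its
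patches have the form $v^i=\sum_\chi\chi(i)v_\chi$ with boundedly many distinct
characters $\chi$ of $H$, and $\norm v_2^2=p\sum_\chi\norm{v_\chi}_2^2$.
By~\eqref{eq:corr} with $t=2$, we have $\abs{\sum_i\xi_T(i)\chi(i)}^2=o(p^2)$ for
every character. Hence,
$\norm{Pv}_2^2=p\sum_\chi v_\chi^*\bar Pv_\chi+o(\norm v_2^2)$, and~(D3) gives
\begin{equation}\label{eq:spread}
 \norm{Pv}_2^2=\Omega(\norm v_2^2),\qquad
 \norm{v-Pv}_2^2=\Omega(\norm v_2^2),\qquad
 \max_i\norm{v^i}_2^2=O(\norm v_2^2/p).
\end{equation}

The identity $B(w,u)=0$ says that each component of $w$ at a frequency pair
$\{\omega,-\omega\}$ is orthogonal to $u$. The nonzero components, normalized,
thus form an orthonormal system orthogonal to $U_2$. The squared norms of their
projections onto $V$ add up to at most $\dim V-\dim U_2=O(1)$. By the first
estimate in~\eqref{eq:spread}, there are only boundedly many such components.
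So~\eqref{eq:spread} applies to $w$ itself. Since $w-Pw$ is supported on $O(1)$
patches, we get
\[
 \Omega(\norm w_2^2)=\norm{w-Pw}_2^2=O(\norm w_2^2/p).
\]
For large $p$, this forces $w=0$. Undoing the element of $\cG$ applied in
Step~3 gives $x'\in\cG x$.
\end{IEEEproof}

\end{document}
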